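\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\X}{\bar{X}}
\newcommand{\nt}{\lfloor nt\rfloor}

\begin{document}
\title[A short proof of the FCLT for EM scheme]{A short proof of the functional
central limit theorem for Euler--Maruyama scheme with decreasing step sizes}
\author{Claude}
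\date{Autonomous unpublished manuscript}

\begin{abstract}
Pei and Xu showed that the normalized partial sums of a Lipschitz function along
the Euler--Maruyama (EM) scheme of a dissipative stochastic differential
equation, with decreasing step sizes $\eta_k$, converge to a time-changed
Brownian motion. We give a short proof. Since $\sum_k\eta_k^2<\infty$, one
application of Girsanov's theorem replaces the entire tail of the scheme by the
stationary diffusion. For the latter, It\^o's formula and the mean ergodic
theorem give the result. Compared with the original argument:
\begin{itemize}
\item[(i)] no Wasserstein bound, no estimate on derivatives of the solution to
the Poisson equation, and no moment of the scheme beyond the second is needed;
\item[(ii)] several hypotheses on the step sizes are removed;
\item[(iii)] the limit in the critical case $\eta_k=1/k$, which Pei and Xu left
as a problem, is identified.
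\end{itemize}
\end{abstract}
\maketitle

\section{Introduction}
Let $B$ be a standard Brownian motion in $\R^d$, and let $X$ solve the
stochastic differential equation (SDE)
\begin{equation}\label{SDE}
\mathrm{d}X_s=b(X_s)\dd s+\sigma\dd B_s,
\end{equation}
with a Lipschitz, dissipative drift $b$ and a constant invertible matrix
$\sigma$. Its invariant measure $\pi$ can be approximated by running the
Euler--Maruyama (EM) scheme
\begin{equation}\label{EM}
\theta_k=\theta_{k-1}+\eta_k b(\theta_{k-1})+\sqrt{\eta_k}\,\sigma\xi_k,
\qquad \theta_0=x\in\R^d,
\end{equation}
where the $\xi_k$ are independent $\mathcal N(0,I_d)$ vectors and the step sizes
$\eta_k>0$ decrease to zero. Put $t_0=T_0=0$ and
\[
t_n\coloneqq\sum_{k=1}^n\eta_k,\qquad
T_n\coloneqq\sum_{k=1}^n\frac1{\eta_k},\qquad
\Pi_n\coloneqq\frac1n\sum_{k=0}^{n-1}\delta_{\theta_k}.
\]
For a Lipschitz function $h$, \citet[Theorems 2.5 and 2.7]{PX} obtained a
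central limit theorem (CLT) and a functional central limit theorem (FCLT), with
normalization $\sqrt{T_n}$, for the sums
\begin{equation}\label{S}
S_n\coloneqq\sum_{k=0}^{n-1}[h(\theta_k)-\pi(h)]=n[\Pi_n(h)-\pi(h)].
\end{equation}
The purpose of this paper is to prove both theorems by a simpler method.

\subsection{Related work}
\citet{Bha} proved the FCLT for additive functionals of an ergodic Markov
process by writing them as a martingale plus boundary terms. \citet{LP} proved
CLTs for the decreasing-step scheme when the empirical measure is weighted by
the step sizes; see \citet{PP} and \citet{PR} for extensions. For a constant
step size sent to zero, \citet{GS} obtained an FCLT and \citet{LTX} a CLT. For
the unweighted sums \eqref{S}, the only earlier proof we know of is that of
\citet{PX}.

The comparison of \eqref{EM} with \eqref{SDE} by Girsanov's theorem comes from
the literature on Langevin sampling, in particular \citet{DT} and \citet{Dal}.
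The work closest to our argument is \citet[Propositions 2 and 3(ii)]{DM}. For
gradient drifts, they bound the relative entropy between the two path laws on
$[t_m,t_n]$ by a multiple of $\sum_{m<k\le n}\eta_k^2$, and combine this with
the ergodicity of the diffusion to show that the law of $\theta_n$ tends to
$\pi$ in total variation. Theorem \ref{ThmTV} below is essentially their
argument, run on an infinite horizon and not projected to a single time.

\subsection{Contributions and approach}
\citet{PX} work with the inhomogeneous chain $\{\theta_k\}$ throughout. They
expand the solution $\varphi$ of a Poisson equation along the chain, and control
the remainders through bounds on $\nabla\varphi$, on $\nabla^2\varphi$ and on
the local Lipschitz constant of $\nabla^2\varphi$, together with high moments of
$\theta_k$. Their hardest step is the law of large numbers for the quadratic
variation. It rests on covariance estimates, which in turn rest on a
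Wasserstein--2 bound proved by reflection coupling. An extension of McLeish's
martingale FCLT completes their proof.

Our observation is that their hypotheses allow one to leave the chain at the
outset. On the $k$-th step, the drift of the scheme differs from that of the SDE
by $O(\eta_k^{1/2})$ for a time $\eta_k$. The squared difference therefore has
an integral of order $\sum_k\eta_k^2<\infty$ over the whole half-line. It
follows that the infinite sequences $(\theta_k)_{k\ge N}$ and
$(\X_{t_k})_{k\ge N}$, where $\X$ is the \emph{stationary} diffusion, are close
in total variation for large $N$. The first $N$ terms of \eqref{S} do not affect
its limit, so only $\X$ has to be studied.

For $\X$, It\^o's formula is exact and no Taylor remainder appears. The
quadratic variation is a weighted time average of a stationary process, and
converges by the mean ergodic theorem. The martingale is continuous, so it
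already is a time-changed Brownian motion. This half of the proof follows the
classical pattern of \citet{Bha}; the weights $1/\eta_k$ and the summation by
parts of the boundary term are as in \citet{PX}.

Apart from textbook theorems, the only result we quote is the exponential
ergodicity of \eqref{SDE}, which \citet{PX} use as well. We use none of their
lemmas, and we do not recover their Wasserstein--2 bound.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean or Frobenius norm,
$\bar h\coloneqq h-\pi(h)$, and $\Rightarrow$ for weak convergence. The space
$D[0,1]$ carries the Skorohod metric, which is at most the uniform distance. The
total variation distance is $\TV(\mu,\nu)\coloneqq\sup_A|\mu(A)-\nu(A)|$.
Constants $C$ may change from line to line, but never depend on a time variable
or a step index. The semigroup of \eqref{SDE} is $\{P_s\}_{s\ge0}$, and its
generator is
\[
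\A f=\langle b,\nabla f\rangle
+\tfrac12\operatorname{tr}(\sigma\sigma^{\intercal}\nabla^2f).
\]
Finally, $\{\X_s\}_{s\in\R}$ is the solution of \eqref{SDE} with $\X_0\sim\pi$,
extended to negative times as a continuous stationary process.

\subsection{Organization of this paper}
Section \ref{SecMain} states the results. Section \ref{SecDec} reduces them to
the stationary diffusion and states three lemmas about it, whose proofs are in
Appendix \ref{AppLem}. Sections \ref{SecCLT} and \ref{SecFCLT} deduce the CLT
and the FCLT, and Section \ref{SecTV} contains the Girsanov argument. Appendix
\ref{AppCrit}, on the critical case, is not needed for the main results.

\section{Assumptions and main results}\label{SecMain}
\subsection{Assumptions}
\begin{assumption}\label{AspCoeff}
The matrix $\sigma$ is invertible, $b:\R^d\to\R^d$ is Lipschitz, and there are
$\alpha,K>0$ such that $\langle y,b(y)\rangle\le-\alpha|y|^2+K$ for all
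$y\in\R^d$.
\end{assumption}

Let $V(y)\coloneqq(1+|y|^2)^{1/2}$ and $p\ge1$. Under Assumption
\ref{AspCoeff}, the diffusion is irreducible and strong Feller, and
$\A V^p\le-\frac{p\alpha}2V^p+C$. By \citet[Theorem 6.1]{MT}, it has a unique
invariant probability measure $\pi$, and there are $C_p,c_p>0$ such that
\begin{equation}\label{erg}
\pi(V^p)<\infty,\qquad
\sup_{|f|\le V^p}|P_sf(y)-\pi(f)|\le C_pe^{-c_ps}V(y)^p
\quad(s\ge0,\ y\in\R^d).
\end{equation}
In particular, the stationary process $\X$ is ergodic.

\begin{assumption}\label{AspStep}
The sequence $\{\eta_k\}_{k\ge1}$ is positive and non-increasing, and
\[
\sum_{k=1}^\infty\eta_k^2<\infty,\qquad \lim_{n\to\infty}\eta_n^2T_n=\infty .
\]
\end{assumption}
Since $t_n\ge n\eta_n\ge\eta_n^2T_n$, this assumption forces
$\sum_k\eta_k=\infty$.

\subsection{The main results}
Fix a Lipschitz function $h:\R^d\to\R$. The Poisson equation
\begin{equation}\label{Poisson}
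\A\varphi=h-\pi(h)
\end{equation}
has a $C^2$ solution of polynomial growth, unique up to an additive constant,
and
\[
v\coloneqq\pi(|\sigma^{\intercal}\nabla\varphi|^2)
\]
is finite; see Lemma \ref{LemPoisson}.

\begin{theorem}\label{ThmCLT}
Under Assumptions \ref{AspCoeff} and \ref{AspStep}, as $n\to\infty$,
\[
\frac n{\sqrt{T_n}}[\Pi_n(h)-\pi(h)]\Rightarrow\mathcal N(0,v).
\]
\end{theorem}

\begin{theorem}\label{ThmFCLT}
Under Assumptions \ref{AspCoeff} and \ref{AspStep}, suppose that
$a(t)\coloneqq\lim_{n}T_{\nt}/T_n$ exists for every $t\in[0,1]$ and that $a$ is
continuous. Then, as $n\to\infty$,
\[
\left\{\frac{\nt}{\sqrt{T_n}}[\Pi_{\nt}(h)-\pi(h)]\right\}_{t\in[0,1]}
\Rightarrow\sqrt v\,\{B^1_{a(t)}\}_{t\in[0,1]}\quad\text{in }D[0,1],
\]
where $B^1$ is a standard real Brownian motion.
\end{theorem}

\begin{remark}
These statements contain Theorems 2.5 and 2.7 of \citet{PX}. Their two-point
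dissipativity condition, with one point at the origin, gives the inequality in
Assumption \ref{AspCoeff}. Their step sizes are non-increasing, lie in $(0,1)$,
and satisfy $\sum_k\eta_k^{2-\epsilon}<\infty$ and $\eta_n\sqrt{T_n}\to\infty$,
which gives Assumption \ref{AspStep}. They also assume that $a$ is continuous.
We do not need their remaining hypotheses: that $\eta_1$ is small, that
$\eta_{k-1}-\eta_k\le c\eta_k^2$, that $(1+t_n)^{1/p}=o(\eta_n\sqrt{T_n})$ for
some $p>1$, and that $a$ is strictly increasing with a logarithmic modulus of
continuity.
\end{remark}

\noindent\textbf{Two examples.} The steps $\eta_k=k^{-\beta}$,
$\frac12<\beta<1$, give $a(t)=t^{1+\beta}$. The steps
$\eta_k=1/(\sqrt k\log(k+2))$ give $a(t)=t^{3/2}$. The second example is not
covered by \citet{PX}, because $\sum_k\eta_k^{2-\epsilon}=\infty$ for every
$\epsilon>0$.

\subsection{A by-product of independent interest}
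The scheme enters the proofs only through the following comparison.

\begin{theorem}\label{ThmTV}
Let Assumption \ref{AspCoeff} hold, and let $\sum_k\eta_k=\infty$ and
$\sum_k\eta_k^2<\infty$. Then
\[
\Delta_N\coloneqq\TV\Big(\mathrm{Law}\big((\theta_k)_{k\ge N}\big),\,
\mathrm{Law}\big((\X_{t_k})_{k\ge N}\big)\Big)\to0\quad\text{as }N\to\infty.
\]
\end{theorem}

\subsection{Discussion of a special case}
For $\eta_k=1/k$ one has $\eta_n^2T_n\to1/2$, so Assumption \ref{AspStep} fails.
\citet[Problem 2.10]{PX} ask for the limit law in this case, and conjecture from
simulations that the CLT breaks down. Theorem \ref{ThmTV} still applies and
gives the answer.

\begin{corollary}\label{CorCrit}
Let Assumption \ref{AspCoeff} hold and let $\eta_k=1/k$. Then
\[
\frac n{\sqrt{T_n}}[\Pi_n(h)-\pi(h)]\Rightarrow
\sqrt2\int_{-\infty}^0e^s\,\bar h(\X_s)\dd s .
\]
If $h$ is bounded and not $\pi$-a.s.\ constant, the limit is not Gaussian.
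\end{corollary}

\section{Decomposition, Poisson equation and auxiliary lemmas}\label{SecDec}
\subsection{The strategy: passing to the stationary diffusion}
The stationary counterpart of \eqref{S} is
$\bar S_n\coloneqq\sum_{k=0}^{n-1}\bar h(\X_{t_k})$.

\begin{lemma}\label{LemTransfer}
Under the assumptions of Theorem \ref{ThmTV}, if $\bar S_n/\sqrt{T_n}$ converges
weakly, then $S_n/\sqrt{T_n}$ converges weakly to the same limit. The same holds
in $D[0,1]$ for $\{\bar S_{\nt}/\sqrt{T_n}\}_t$ and $\{S_{\nt}/\sqrt{T_n}\}_t$.
\end{lemma}

\begin{proof}
Let $\bar G_n,G_n$ be either of the two pairs, and let $F$ be a Lipschitz
function on $\R$ or $D[0,1]$ with values in $[0,1]$. Fix $N$. Since
$T_n\to\infty$, deleting the summands with $k<N$ changes $G_n$ and $\bar G_n$ by
amounts that tend to $0$ a.s., uniformly in $t$. What remains is one and the
same measurable function, evaluated at $(\theta_k)_{k\ge N}$ and at
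$(\X_{t_k})_{k\ge N}$ respectively. Hence
$\limsup_n|\E F(G_n)-\E F(\bar G_n)|\le\Delta_N$. Let $N\to\infty$ and use
Theorem \ref{ThmTV}.
\end{proof}

\subsection{Poisson equation and decomposition}
The next lemma is classical; see \citet{PV} for much more general results. We
include a proof because so little is required.

\begin{lemma}\label{LemPoisson}
Under Assumption \ref{AspCoeff}, equation \eqref{Poisson} has a solution
$\varphi\in C^2(\R^d)$ with $|\varphi|\le CV$ and
$\pi(|\sigma^{\intercal}\nabla\varphi|^2)<\infty$. Every $C^2$ solution of
polynomial growth differs from $\varphi$ by a constant.
\end{lemma}

Put $w_0\coloneqq0$, $w_k\coloneqq1/\eta_k$, and $w(s)\coloneqq w_k$ for
$s\in[t_{k-1},t_k)$. Under Assumption \ref{AspStep},
\begin{equation}\label{weights}
w\text{ is non-decreasing},\qquad\int_0^{t_n}w(s)^2\dd s=T_n,\qquad
w_n^2=o(T_n).
\end{equation}
Apply It\^o's formula to $\varphi(\X_s)$ on $[t_{k-1},t_k]$, multiply by $w_k$,
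and sum over $k\le m$. This gives
\begin{equation}\label{dec}
\bar S_m=M_{t_m}+R^{(0)}_m+R^{(1)}_m,
\end{equation}
where
\begin{align*}
M_s&\coloneqq-\int_0^sw(r)\langle\nabla\varphi(\X_r),\sigma\dd B_r\rangle,\\
R^{(0)}_m&\coloneqq\sum_{k=1}^mw_k[\varphi(\X_{t_k})-\varphi(\X_{t_{k-1}})],\\
R^{(1)}_m&\coloneqq\sum_{k=1}^mw_k\int_{t_{k-1}}^{t_k}
[h(\X_{t_{k-1}})-h(\X_s)]\dd s .
\end{align*}

\subsection{The quadratic variation and the remainder terms}
\begin{lemma}\label{LemQV}
Under Assumptions \ref{AspCoeff} and \ref{AspStep},
\[
\max_{m\le n}\E\big|\langle M\rangle_{t_m}-vT_m\big|=o(T_n).
\]
\end{lemma}

\begin{lemma}\label{LemRem}
Under Assumptions \ref{AspCoeff} and \ref{AspStep},
\[
\E\max_{m\le n}|R^{(i)}_m|=o(\sqrt{T_n}),\qquad i=0,1.
\]
\end{lemma}

\section{Proof of Theorem \ref{ThmCLT} (CLT)}\label{SecCLT}
\begin{proof}[Proof of Theorem \ref{ThmCLT}]
The process $M$ is a continuous local martingale with $M_0=0$. By the
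Dambis--Dubins--Schwarz theorem \citep[Theorems V.1.6 and V.1.7]{RY}, there is a
standard real Brownian motion $W$, possibly on an enlarged probability space,
with $M_s=W(\langle M\rangle_s)$. Set
\[
W_n(u)\coloneqq\frac{W(T_nu)}{\sqrt{T_n}},\qquad
A_n(t)\coloneqq\frac{\langle M\rangle_{t_{\nt}}}{T_n}.
\]
Each $W_n$ is a standard Brownian motion. By \eqref{dec} and Lemma \ref{LemRem},
\begin{equation}\label{approx}
\sup_{t\in[0,1]}\left|\frac{\bar S_{\nt}}{\sqrt{T_n}}-W_n(A_n(t))\right|\to0
\quad\text{in probability}.
\end{equation}
Let $\omega_n(\delta)$ be the modulus of continuity of $W_n$ on $[0,v+1]$. Its
law does not depend on $n$. So for $\varepsilon>0$ and $\delta\in(0,1)$,
\begin{equation}\label{modulus}
\PP\big(|W_n(A_n(1))-W_n(v)|>\varepsilon\big)
\le\PP\big(|A_n(1)-v|>\delta\big)+\PP\big(\omega_1(\delta)>\varepsilon\big).
\end{equation}
The first term on the right vanishes as $n\to\infty$ by Lemma \ref{LemQV}, and
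the second vanishes as $\delta\to0$. Since $W_n(v)\sim\mathcal N(0,v)$, we get
$\bar S_n/\sqrt{T_n}\Rightarrow\mathcal N(0,v)$. Now apply Lemma
\ref{LemTransfer}.
\end{proof}

\section{Proof of Theorem \ref{ThmFCLT} (FCLT)}\label{SecFCLT}
\begin{proof}[Proof of Theorem \ref{ThmFCLT}]
By Lemma \ref{LemQV}, $A_n(t)\to va(t)$ in probability for each $t$. Both $A_n$
and $a$ are non-decreasing, so for every integer $q\ge1$,
\[
\sup_{t\in[0,1]}|A_n(t)-va(t)|
\le\max_{0\le j\le q}\big|A_n(\tfrac jq)-va(\tfrac jq)\big|
+v\max_{1\le j\le q}\big[a(\tfrac jq)-a(\tfrac{j-1}q)\big].
\]
As $a$ is continuous, the left side tends to $0$ in probability. Since
$0\le a\le1$, the bound \eqref{modulus} holds equally with suprema over $t$:
\begin{multline*}
\PP\Big(\sup_t|W_n(A_n(t))-W_n(va(t))|>\varepsilon\Big)\\
\le\PP\Big(\sup_t|A_n(t)-va(t)|>\delta\Big)
+\PP\big(\omega_1(\delta)>\varepsilon\big).
\end{multline*}
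Thus $A_n(t)$ may be replaced by $va(t)$ in \eqref{approx}. For every $n$, the
process $\{W_n(va(t))\}_t$ has the law of $\sqrt v\,\{B^1_{a(t)}\}_t$, and Lemma
\ref{LemTransfer} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{ThmTV} (total variation convergence)}\label{SecTV}
\subsection{The drift error}
Realize the scheme as $\theta_k=Y_{t_k}$, where $Y_0=x$ and
$\mathrm dY_s=b(Y_{t_{k-1}})\dd s+\sigma\dd B_s$ on $[t_{k-1},t_k]$. Setting
$u_s\coloneqq\sigma^{-1}[b(Y_{t_{k-1}})-b(Y_s)]$ for $s\in[t_{k-1},t_k)$, we
have
\begin{equation}\label{shift}
\mathrm dY_s=b(Y_s)\dd s+\sigma(\mathrm dB_s+u_s\dd s),\qquad s\ge0.
\end{equation}

\begin{lemma}\label{LemEnergy}
Under the assumptions of Theorem \ref{ThmTV},
$\E\int_0^\infty|u_s|^2\dd s<\infty$.
\end{lemma}

\begin{proof}
Let $m_k\coloneqq\E|\theta_k|^2$. Squaring \eqref{EM} and using Assumption
\ref{AspCoeff},
\[
m_k\le(1-2\alpha\eta_k+C\eta_k^2)m_{k-1}+C\eta_k .
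\]
Since $\eta_k\to0$, for all large $k$ this is at most
$(1-\alpha\eta_k)m_{k-1}+C\eta_k\le\max\{m_{k-1},C/\alpha\}$. Hence
$\sup_km_k<\infty$. For $s\in[t_{k-1},t_k)$ it follows that
\[
\E|u_s|^2\le C\,\E|Y_s-Y_{t_{k-1}}|^2
\le C\big(\eta_k^2\,\E|b(\theta_{k-1})|^2+\eta_k|\sigma|^2\big)\le C\eta_k .
\]
Therefore $\E\int_0^\infty|u_s|^2\dd s\le C\sum_k\eta_k^2$.
\end{proof}

\subsection{The change of measure}
\begin{proof}[Proof of Theorem \ref{ThmTV}]
Fix $\varepsilon\in(0,1)$. By Lemma \ref{LemEnergy}, there is $r\ge0$ with
$\PP(\int_r^\infty|u_s|^2\dd s\ge\varepsilon)\le\varepsilon$. Localize in the
usual way:
\[
\tau\coloneqq\inf\Big\{t\ge r:\int_r^t|u_s|^2\dd s\ge\varepsilon\Big\},\qquad
\tilde u_s\coloneqq u_s1_{\{r\le s<\tau\}}.
\]
Then $\PP(\tau<\infty)\le\varepsilon$ and
$\int_0^\infty|\tilde u_s|^2\dd s\le\varepsilon$. Novikov's criterion applies on
$[0,\infty]$ to both $\tilde u$ and $2\tilde u$, so
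\[
\rho\coloneqq\exp\Big(-\int_0^\infty\langle\tilde u_s,\mathrm dB_s\rangle
-\frac12\int_0^\infty|\tilde u_s|^2\dd s\Big)
\]
satisfies $\E\rho=1$ and $\E\rho^2\le e^\varepsilon$. For the probability measure
$\QQ\coloneqq\rho\,\PP$ we obtain
\[
\TV(\PP,\QQ)=\tfrac12\E|\rho-1|\le\tfrac12\sqrt{e^\varepsilon-1}
\le\sqrt\varepsilon .
\]
By Girsanov's theorem, $\tilde B_t\coloneqq B_t+\int_0^t\tilde u_s\dd s$ is a
Brownian motion under $\QQ$, with respect to the same filtration as $B$.

Since $b$ is Lipschitz, the integral equation
\[
Z_t=Y_r+\int_r^tb(Z_s)\dd s+\sigma(\tilde B_t-\tilde B_r),\qquad t\ge r,
\]
has a unique solution path by path. On $\{\tau=\infty\}$, $Y$ solves it by
\eqref{shift}, so there $Y_t=Z_t$ for all $t\ge r$. Under $\QQ$, the process $Z$
is Markov with semigroup $\{P_s\}$; let $\mu$ be its law at time $r$. The path
laws of two Markov processes with the same semigroup are no further apart in
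total variation than their initial laws. For $t_N\ge r$, we pass from $Y$ to
$Z$, then from $\PP$ to $\QQ$, and then from $Z$ to $\X$:
\[
\Delta_N\le\PP(\tau<\infty)+\TV(\PP,\QQ)+\TV(\mu P_{t_N-r},\pi).
\]
The last term tends to $0$ by \eqref{erg} and dominated convergence, because
$t_N\to\infty$. Hence $\limsup_N\Delta_N\le\varepsilon+\sqrt\varepsilon$, and
$\varepsilon$ was arbitrary.
\end{proof}

\appendix
\section{Proof of lemmas in Section \ref{SecDec}}\label{AppLem}
Since $b$ is Lipschitz and $\pi(V^2)<\infty$, the standard estimates for
\eqref{SDE} give
\begin{equation}\label{basic}
\E\sup_{0\le s\le1}|\X_s|^2<\infty,\qquad
\E|\X_{s+\delta}-\X_s|\le C(\delta+\sqrt\delta)\quad(s\in\R,\ \delta\ge0).
\end{equation}

\subsection{Proof of Lemma \ref{LemPoisson}}
Define $\varphi\coloneqq-\int_0^\infty P_s\bar h\dd s$. By \eqref{erg} with
$p=1$, the integral converges locally uniformly and $|\varphi|\le CV$. Each
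$P_s\bar h$ is Lipschitz by Gronwall's inequality, so $\varphi$ is continuous.
Moreover $P_t\varphi-\varphi=\int_0^tP_s\bar h\dd s$, so
$\varphi(X_t)-\int_0^t\bar h(X_s)\dd s$ is a martingale for every starting point.

Let $O$ be an open ball. The exit time $\tau_O$ of $X$ from $O$ has finite mean,
since $\sigma$ is invertible. As $\A$ is uniformly elliptic and $b,\bar h$ are
Lipschitz, there is $\psi\in C^2(O)\cap C(\overline O)$ with $\A\psi=\bar h$ in
$O$ and $\psi=\varphi$ on $\partial O$ \citep[Theorem 6.13]{GT}. By It\^o's
formula and optional stopping, for $y\in O$ both $\psi(y)$ and $\varphi(y)$ equal
\[
\E\Big[\varphi(X_{\tau_O})-\int_0^{\tau_O}\bar h(X_s)\dd s\,\Big|\,X_0=y\Big].
\]
Thus $\varphi$ is $C^2$ and solves \eqref{Poisson}. If $f$ is the difference of
two $C^2$ solutions of polynomial growth, then $f(X_t)$ is a martingale, and
\eqref{erg} gives $f=P_tf\to\pi(f)$.

Finally, the continuous local martingale
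\[
J_t\coloneqq\int_0^t\langle\nabla\varphi(\X_s),\sigma\dd B_s\rangle
=\varphi(\X_t)-\varphi(\X_0)-\int_0^t\bar h(\X_s)\dd s
\]
satisfies $\E\sup_{t\le1}J_t^2<\infty$ by \eqref{basic}. Hence
$\pi(|\sigma^{\intercal}\nabla\varphi|^2)=\E\langle J\rangle_1<\infty$. \qed

\subsection{Proof of Lemma \ref{LemQV}}
Let $g\coloneqq|\sigma^{\intercal}\nabla\varphi|^2-v$, so that $g\in L^1(\pi)$
and $\pi(g)=0$. By the ergodic theorem, $t^{-1}\int_0^tg(\X_s)\dd s\to0$ in
$L^1$. By stationarity, for each $\varepsilon>0$ there is therefore a constant
$C_\varepsilon$ with
\[
\E\Big|\int_r^tg(\X_s)\dd s\Big|\le\varepsilon(t-r)+C_\varepsilon
\qquad\text{for all }r\le t.
\]
On $[0,t_m)$ we have $w^2=\sum_{k=1}^m(w_k^2-w_{k-1}^2)1_{[t_{k-1},t_m)}$, with
non-negative coefficients. Since
$\langle M\rangle_{t_m}-vT_m=\int_0^{t_m}w(s)^2g(\X_s)\dd s$, it follows that
\[
\E\big|\langle M\rangle_{t_m}-vT_m\big|
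\le\sum_{k=1}^m(w_k^2-w_{k-1}^2)\big[\varepsilon(t_m-t_{k-1})+C_\varepsilon\big]
=\varepsilon T_m+C_\varepsilon w_m^2 .
\]
For $m\le n$ this is at most $\varepsilon T_n+C_\varepsilon w_n^2$, and
$w_n^2=o(T_n)$ by \eqref{weights}. \qed

\subsection{Proof of Lemma \ref{LemRem}}
\underline{The term $R^{(0)}$.} Summation by parts gives
\[
R^{(0)}_m=w_m\varphi(\X_{t_m})-\sum_{k=1}^m(w_k-w_{k-1})\varphi(\X_{t_{k-1}}).
\]
The maximum over $m\le n$ of the absolute value of the sum has mean at most
$w_n\pi(|\varphi|)=o(\sqrt{T_n})$. For the first term, let
$U_s\coloneqq\sup_{s-1\le r\le s}\varphi(\X_r)^2$. This process is stationary,
and $\E U_0<\infty$ by \eqref{basic}. Fix $\ell>0$. If $m\le n$ and
$s\in[t_m,t_m+1]$, then $w_m\le w(s)\wedge w_n$ and
$\varphi(\X_{t_m})^2\le\ell+(U_s-\ell)^+$. Averaging over these $s$ and then
enlarging the range of integration, we get
\[
\max_{m\le n}w_m^2\varphi(\X_{t_m})^2
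\le\ell w_n^2+\int_0^{t_n+1}(w(s)\wedge w_n)^2(U_s-\ell)^+\dd s .
\]
By \eqref{weights}, the right side has mean
$\ell w_n^2+(T_n+w_n^2)\,\E(U_0-\ell)^+$. Divide by $T_n$, and let first
$n\to\infty$ and then $\ell\to\infty$. This shows that
$\max_{m\le n}w_m|\varphi(\X_{t_m})|$ is $o(\sqrt{T_n})$ in $L^2$, hence in
$L^1$.

\underline{The term $R^{(1)}$.} By \eqref{basic}, the Lipschitz property of $h$
and the Cauchy--Schwarz inequality, for every $N\ge1$,
\[
\E\max_{m\le n}|R^{(1)}_m|\le C\sum_{k=1}^n\sqrt{\eta_k}
\le CN\sqrt{\eta_1}+C\Big(\sum_{k>N}\eta_k^2\Big)^{1/2}\sqrt{T_n}.
\]
Divide by $\sqrt{T_n}$, and let first $n\to\infty$ and then $N\to\infty$. \qed

\section{Proof of Corollary \ref{CorCrit}}\label{AppCrit}
Here $n/\sqrt{T_n}\to\sqrt2$, and $t_{\lfloor nu\rfloor}-t_n\to\log u$ for
$u\in(0,1]$. By stationarity, $\bar S_n/n$ has the law of
$\int_0^1\bar h(\X_{t_{\lfloor nu\rfloor}-t_n})\dd u$. The map
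$s\mapsto\bar h(\X_s)$ is bounded and continuous with values in $L^1(\PP)$. By
dominated convergence, the last integral therefore converges in $L^1(\PP)$ to
\[
\zeta\coloneqq\int_0^1\bar h(\X_{\log u})\dd u
=\int_{-\infty}^0e^s\,\bar h(\X_s)\dd s .
\]
Lemma \ref{LemTransfer} gives the first assertion.

If $h$ is bounded, then $\zeta$ is bounded and centred, so it can be Gaussian
only if $\zeta=0$ a.s. In that case, stationarity and continuity show that a.s.\
$\int_{-\infty}^te^s\bar h(\X_s)\dd s=0$ for all $t$. Differentiating at $t=0$
gives $\bar h(\X_0)=0$ a.s., that is, $h$ is $\pi$-a.s.\ constant. \qed

\begin{thebibliography}{99}
\bibitem[Bhattacharya(1982)]{Bha}
R.~N. Bhattacharya (1982). On the functional central limit theorem and the law
of the iterated logarithm for Markov processes. \emph{Z. Wahrsch. Verw. Gebiete}
\textbf{60}, 185--201.

\bibitem[Dalalyan(2017)]{Dal}
A.~S. Dalalyan (2017). Theoretical guarantees for approximate sampling from
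smooth and log-concave densities. \emph{J. R. Stat. Soc. Ser. B} \textbf{79},
651--676.

\bibitem[Dalalyan and Tsybakov(2012)]{DT}
A.~S. Dalalyan and A.~B. Tsybakov (2012). Sparse regression learning by
aggregation and Langevin Monte-Carlo. \emph{J. Comput. System Sci.} \textbf{78},
1423--1443.

\bibitem[Durmus and Moulines(2017)]{DM}
A.~Durmus and \'E.~Moulines (2017). Nonasymptotic convergence analysis for the
unadjusted Langevin algorithm. \emph{Ann. Appl. Probab.} \textbf{27},
1551--1587. Numbering as in arXiv:1507.05021.

\bibitem[Ganguly and Sundar(2018)]{GS}
A.~Ganguly and P.~Sundar (2018). Inhomogeneous functionals and approximations of
invariant distributions of ergodic diffusions: error analysis through central
limit theorem and moderate deviation asymptotics. arXiv:1805.06388.

\bibitem[Gilbarg and Trudinger(2001)]{GT}
D.~Gilbarg and N.~S. Trudinger (2001). \emph{Elliptic Partial Differential
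Equations of Second Order}. Springer, Berlin.

\bibitem[Lamberton and Pag\`es(2002)]{LP}
D.~Lamberton and G.~Pag\`es (2002). Recursive computation of the invariant
distribution of a diffusion. \emph{Bernoulli} \textbf{8}, 367--405.

\bibitem[Lu et~al.(2022)]{LTX}
J.~Lu, Y.~Tan and L.~Xu (2022). Central limit theorem and self-normalized
Cram\'er-type moderate deviation for Euler--Maruyama scheme. \emph{Bernoulli}
\textbf{28}, 937--964.

\bibitem[Meyn and Tweedie(1993)]{MT}
S.~P. Meyn and R.~L. Tweedie (1993). Stability of Markovian processes III:
Foster--Lyapunov criteria for continuous-time processes. \emph{Adv. in Appl.
Probab.} \textbf{25}, 518--548.

\bibitem[Pag\`es and Panloup(2012)]{PP}
G.~Pag\`es and F.~Panloup (2012). Ergodic approximation of the distribution of a
stationary diffusion: rate of convergence. \emph{Ann. Appl. Probab.}
\textbf{22}, 1059--1100.

\bibitem[Pag\`es and Rey(2018)]{PR}
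G.~Pag\`es and C.~Rey (2018). Discretization of the ergodic functional central
limit theorem. arXiv:1801.05710.

\bibitem[Pardoux and Veretennikov(2001)]{PV}
E.~Pardoux and A.~Yu. Veretennikov (2001). On the Poisson equation and diffusion
approximation.~I. \emph{Ann. Probab.} \textbf{29}, 1061--1085.

\bibitem[Pei and Xu(2025)]{PX}
Q.~Pei and L.~Xu (2025). Functional central limit theorem for Euler--Maruyama
scheme with decreasing step sizes. arXiv:2511.04019. Numbering as in the version
dated 25 August 2026.

\bibitem[Revuz and Yor(1999)]{RY}
D.~Revuz and M.~Yor (1999). \emph{Continuous Martingales and Brownian Motion},
3rd ed. Springer, Berlin.
\end{thebibliography}
\end{document}
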